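# The Cost of Complexity in Model Validation with Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent compares two nested linear regressions by undiscounted penalized quasi-likelihood, while choosing the regressors in response to past data. We find the complexity cost he needs in order to settle on the smaller model when the extra regressors are irrelevant. The loss is smooth and convex, and the shocks are i.i.d. with a smooth density and fourth-moment bounds. The regressors grow more slowly than any power of $n$, and the smallest eigenvalue of their moment matrix is at least $n^{\gamma-o(1)}$, where $0<\gamma<1$. With $k$ relevant and $j$ irrelevant regressors, the critical cost is
$$(1-\gamma)\,\tau\,[\,j-1+k(1-e)\,]\log n,$$
where $\tau$ is Takeuchi's factor and $e$ is the efficiency of the agent's estimator. Any larger multiple of $\log n$ works for every policy and almost every coefficient vector. Under one policy, any smaller multiple fails for every coefficient vector. For least squares, BIC therefore works at all $\gamma$ if and only if $k(1-e)\le1$. Whenever $e<1$, a cost schedule that works in all dimensions must grow quadratically in the number of coefficients. We illustrate the failure in a Gaussian variant of Sargent's natural rate economy.

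JEL Classification Numbers: C12, C52, E59

## 1. Introduction

Policy makers choose among models using data that their own policies helped to generate. Cho and Kasa (2006, 2015) call the resulting process *model validation*. In the 2006 paper, an agent fits several linear models, ranks them by penalized fit, and acts on the incumbent until a rival beats it. In the leading example, the smallest adequate model prevails.

Section 4 of that paper compares two bodies of results on how complexity should be penalized. With exogenous data, penalized quasi-likelihood selects correctly even when the likelihood is misspecified (Nishii (1988), Sin and White (1996)). In nested regressions, the BIC cost of $\log n$ per coefficient is enough (Machado (1993)). With control, the available theorems ask for a cost of larger order than $\log n$ (Hemerly and Davis (1989), Chen and Zhang (1990)). Cho and Kasa infer that control makes complexity more expensive, and they name the combination of misspecification and endogenous data as an open area. These conditions are only sufficient, however. They do not say how far the cost can be lowered, or what determines it.

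This paper gives a matching upper and lower bound in the following setting:

1. The outcome depends on $k$ regressors. A rival model adds $j$ irrelevant ones.
2. The regressors may respond to past data in any way, but the rule that sets them cannot use the unknown coefficients.
3. Information accumulates at least at the rate $n^\gamma$ in every direction.
4. The agent's likelihood may be wrong. It may have the wrong tails, neglect heteroskedasticity, or omit a variable that he observes afterwards.

Our main result is that the critical cost is $c^*\log n$, where
$$c^*=(1-\gamma)\,\tau\,[\,j-1+k(1-e)\,].\tag{1.1}$$
For least squares $\tau=1$. The efficiency $e$ equals one exactly when the agent's log-likelihood is correct up to scale.

The term $k(1-e)$ is the main finding. If the likelihood is correct, then $c^*<j$, so control alone does not defeat BIC. Misspecification alone does not defeat it either. Together they defeat every fixed multiple of BIC once $k$ is large, because the cost of excluding one irrelevant regressor then grows with the number of *relevant* regressors.

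The mechanism is as follows. When an estimator is inefficient, part of its error can be read from the data by comparing it with an efficient one. An instrument that responds to this discrepancy predicts the small model's next forecast error. It becomes statistically significant although it has no effect on the outcome. The upper bound shows that no policy can extract more from the misspecification than this.

The mechanism can arise without any intent to mislead. We study a variant of the economy of Sargent (1999) in which the government aims unemployment at its staff's estimate of the natural rate. Anticipated inflation is neutral. Yet if $k(1-e)>1$, validation by BIC almost surely ends with the government permanently rejecting neutrality.

Several earlier contributions are close to ours. Lai and Wei (1982) bound the relevant quadratic form by $O(\log n)$ under feedback, and Pötscher (1989) and Wei (1992) derive sufficient conditions for consistent selection in stochastic regressions. Lai and Robbins (1981) and Lai and Wei (1982) show that feeding past shocks into a regressor can make least squares inconsistent. Our construction adapts theirs. Khamaru et al. (2021) and Lattimore (2023) prove lower bounds of order dimension times $\log n$ for adaptive inference. Whitehouse, Wu, and Ramdas (2023) give bounds in terms of the condition number that are tight up to constants.

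Those lower bounds are worst cases over the coefficient vector. As Kaji, Kandori, and Yamamoto (2026) point out, a rule that responds to the shocks themselves requires knowledge of the coefficients. Our lower bound holds at *all* coefficient vectors under one rule. Our upper bound measures what the agent's ignorance is worth. With a correct likelihood, Bayes factors are known to select consistently at almost every parameter (see Dawid (1992)). To our knowledge, the threshold under an incorrect likelihood has not been determined before. The upper bound uses a localized form of the prediction bound of Rissanen (1986) and Ploberger and Phillips (2003). The lower bound uses the orthogonality of Hausman (1978).

Section 2 describes the validation process. Section 3 proves the two bounds. Section 4 treats the natural rate economy, and Section 5 draws the consequences for robust validation. Section 6 concludes.

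## 2. Control and Validation

### 2.1. General Description

At date $t$ the regressors $x_t\in\mathbb R^d$ are determined, where $d=k+j$ and $k,j\ge1$. Let $w_t$ be their first $k$ coordinates. The agent then observes
$$y_t=\theta^\top w_t+\varepsilon_t$$
and a signal $\nu_t$, which may be trivial. The pairs $(\varepsilon_t,\nu_t)$ are i.i.d. An independent random element $\omega$ collects all exogenous regressors and randomization. Neither law depends on $\theta$. Let $\mathcal F_t$ be generated by $\omega$ and $(y_r,\nu_r)_{r\le t}$.

**Definition 2.1.** *A policy specifies each $x_t$ as a measurable function of $\omega$ and $(y_r,\nu_r)_{r<t}$, the same function for all $\theta$.*

Regressors may thus include lagged outcomes, and controls may depend on the model currently in use. Given a policy, $\mathsf P_\theta$ denotes the law of the data. Write
$$V_n=\sum_{t\le n}x_tx_t^\top,\qquad W_n=\sum_{t\le n}w_tw_t^\top,\qquad |v|_A=(v^\top Av)^{1/2}.$$
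For $0<\gamma\le1$, define the *excitation event*
$$\mathcal E_\gamma=\left\{\lim_n\frac{\log(1+|x_n|)}{\log n}=0,\quad \liminf_n\frac{\log\lambda_{\min}(V_n)}{\log n}\ge\gamma\right\}.$$

The agent fits his models by minimizing a loss $\ell$, his negative quasi-log-likelihood. The true density of $\varepsilon_t$ given $\nu_t=\nu$ is $\exp(-U(\cdot,\nu))$. Primes denote derivatives in $\varepsilon$. Put $\psi=\ell'$ and $\varphi=U'$. A subscript $t$ on these functions or their derivatives means evaluation at $(\varepsilon_t,\nu_t)$. The following assumption is maintained throughout.

**Assumption 2.2.** *The loss $\ell$ is convex. The functions $\ell''$ and $U''(\cdot,\nu)$ exist on $\mathbb R$ and are bounded and Lipschitz, uniformly in $\nu$. Moreover $\mathsf E\psi_t=0$, $\mathsf E\psi_t^4+\mathsf E\varphi_t^4<\infty$, and $a:=\mathsf E\psi_t'>0$.*

Let $\hat\theta_n$ and $\hat\beta_n$ be measurable minimizers of the loss for the small model (regressors $w$) and the large model (regressors $x$). They exist because $\psi$ is nondecreasing and takes both signs. The quasi-likelihood ratio statistic is
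$$LR_n=2\sum_{t\le n}\big[\ell(y_t-\hat\theta_n^\top w_t)-\ell(y_t-\hat\beta_n^\top x_t)\big].$$
Fix a cost $c>0$ and a threshold $\rho\ge0$. The agent adopts the large model if $LR_n-c\log n>\rho$, and the small model if $LR_n-c\log n<-\rho$. Otherwise he keeps the incumbent.

**Definition 2.3.** *Given $(k,j,\gamma)$, the cost $c$ is safe if for every policy and Lebesgue-almost every $\theta$, $\mathsf P_\theta$-almost surely on $\mathcal E_\gamma$, the agent uses the small model at all sufficiently late dates.*

Let $J=\mathsf E\varphi_t^2$ be the Fisher information. Integration by parts, conditionally on $\nu_t$, gives
$$\mathsf E\varphi_t=0,\qquad \mathsf E\varphi'_t=J,\qquad \mathsf E\psi_t\varphi_t=a.$$
Define
$$u_t=\frac{\psi_t}{a},\qquad s^2=\mathsf Eu_t^2,\qquad \tau=as^2,\qquad e=\frac1{s^2J}.$$
Since $\mathsf Eu_t\varphi_t=1$, the Cauchy–Schwarz inequality gives $0<e\le1$. We have $e=1$ if and only if $\varphi_t=\psi_t/\tau$ almost surely. This means that $\varepsilon_t$ is independent of $\nu_t$ and has density proportional to $\exp(-\ell/\tau)$.

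### 2.2. Special Case

For least squares, take $\ell(\varepsilon)=\varepsilon^2/(2\sigma^2)$ with $\sigma^2=\mathsf E\varepsilon_t^2$. Then $u_t=\varepsilon_t$, $\tau=1$ and $e=1/(\sigma^2J)$, and BIC sets $c=j$.

The agent need not know $\sigma^2$. On $\mathcal E_\gamma$ both residual variances converge to $\sigma^2$, by Lemma 3.3 below. The usual statistic $n\log(\hat\sigma^2_{\rm small}/\hat\sigma^2_{\rm large})$ is therefore $(1+o(1))LR_n$.

The table gives $e$ in three cases. Here $\epsilon_t$ is standard normal and independent of $\nu_t$, and $\mathsf E\nu_t^4<\infty$.

| Misspecification | Disturbance | $e$ |
|---|---|---|
| Heavy tails | Student's $t$ with 5 degrees of freedom, no signal | $4/5$ |
| Omitted variable | $\nu_t+\epsilon_t$, with $\mathsf E\nu_t=0$ | $1/(1+\mathsf E\nu_t^2)$ |
| Heteroskedasticity | $\nu_t\epsilon_t$, with $\nu_t$ bounded away from $0$ | $1/(\mathsf E\nu_t^2\,\mathsf E\nu_t^{-2})$ |

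## 3. Analysis

Constants in $O(\cdot)$ and $o(\cdot)$ may be random. We use the horizons $\mathcal N=\{2^{i^2}:i\ge2\}$. They satisfy $\sum_{N\in\mathcal N}1/\log N<\infty$, and the ratio of the logarithms of consecutive horizons tends to one. Limits in $N$ are taken along $\mathcal N$.

### 3.1. Preliminaries

The three lemmas here use standard techniques. In the first two, $\zeta_t$ is an adapted i.i.d. sequence with mean zero and finite variance, and each $\zeta_t$ is independent of the past.

**Lemma 3.1.** *(a) Let $q_t$ be predictable. Almost surely, for each $\kappa>0$ there is $b<\infty$ such that $|\sum_{t\le n}q_t\zeta_t|\le\kappa(b+\sum_{t\le n}q_t^2)$ for all $n$.*

*(b) Let $q^N_t$ be predictable for each $N\in\mathcal N$. Almost surely, as $N\to\infty$ and uniformly in $n$,*
$$\sum_{t\le n}q_t^N\zeta_t=o\Big(\log N+\sum_{t\le n}(q_t^N)^2\Big).$$

*Proof.* Fix $b>0$ and put $B_n=b+\sum_{t\le n}q_t^2$. The martingale $M_n=\sum_{t\le n}q_t\zeta_t/B_t$ satisfies $\mathsf EM_n^2\le\mathsf E\zeta_1^2/b$. Summation by parts gives $|\sum_{t\le n}q_t\zeta_t|\le2B_n\sup_t|M_t|$. By the maximal inequality, the bound in (a) fails with probability at most $4\mathsf E\zeta_1^2/(\kappa^2b)$. For (a), let $b\to\infty$. For (b), take $b=\log N$ and apply the Borel–Cantelli lemma. ∎

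Given predictable vectors $\xi_t$ and a positive definite matrix $\Lambda$, define
$$A_n=\Lambda+\sum_{t\le n}\xi_t\xi_t^\top,\qquad S_n=\sum_{t\le n}\xi_t\zeta_t,\qquad Q_n^\Lambda=S_n^\top A_n^{-1}S_n,$$
$$h_t=\xi_t^\top A_{t-1}^{-1}\xi_t,\qquad g_t=\frac{h_t}{1+h_t},\qquad m_t=\xi_t^\top A_{t-1}^{-1}S_{t-1}.$$
The next lemma is essentially due to Lai and Wei (1982).

**Lemma 3.2.** *We have $\sum_{t\le n}\log(1+h_t)=\log\det(A_n\Lambda^{-1})$ and*
$$Q_n^\Lambda=\sum_{t\le n}\big[g_t\zeta_t^2+(1-g_t)(2m_t\zeta_t-m_t^2)\big].\tag{3.1}$$
*If $\mathsf E\zeta_t^4<\infty$, then almost surely on $\{\log(1+|\xi_n|)=O(\log n)\}$, uniformly in $v$,*
$$\Big|\sum_{t\le n}v^\top\xi_t\,\zeta_t\Big|\le O(\sqrt{\log n})\Big(|v|^2+\sum_{t\le n}(v^\top\xi_t)^2\Big)^{1/2}.\tag{3.2}$$

*Proof.* The identities follow from $\det A_t=(1+h_t)\det A_{t-1}$ and
$$A_t^{-1}=A_{t-1}^{-1}-A_{t-1}^{-1}\xi_t\xi_t^\top A_{t-1}^{-1}/(1+h_t).$$
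Now take $\Lambda=I$. Apply Lemma 3.1(a), with $\kappa=1/2$, to $\sum g_t(\zeta_t^2-\mathsf E\zeta_t^2)$ and to $\sum(1-g_t)m_t\zeta_t$. Then (3.1) gives $Q^I_n=O(1+\sum_{t\le n}g_t)$. This is $O(\log n)$, because $g_t\le\log(1+h_t)$. The Cauchy–Schwarz inequality gives (3.2). ∎

The one-step form of (3.1) also holds with $\Lambda=0$ once $A_{t-1}$ is nonsingular. It says that a residual sum of squares increases by the squared forecast error divided by $1+h_t$. By polarization, the residual cross product of two series increases by the product of their forecast errors divided by $1+h_t$. We call this the *residual recursion*.

From now on let $\beta=(\theta,0)$, $S_n=\sum_{t\le n}x_tu_t$ and $Q_n=S_n^\top V_n^{-1}S_n$. The next proof uses convexity as in Pollard (1991).

**Lemma 3.3.** *For every $\theta$, almost surely on $\mathcal E_\gamma$, we have $Q_n=O(\log n)$,*
$$|\hat\beta_n-\beta-V_n^{-1}S_n|_{V_n}=O(n^{-\gamma/5}),$$
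*and*
$$2\sum_{t\le n}\big[\ell(\varepsilon_t)-\ell(y_t-\hat\beta_n^\top x_t)\big]=aQ_n+o(1).$$
*The same statements hold for the model that uses any subvector of $x_t$ containing $w_t$.*

*Proof.* Eventually $V_n\succeq I$, so (3.2) gives $Q_n=O(\log n)$. Consider the ellipsoid $|v|_{V_n}\le\log n$. On it, $|v|$ and $\max_{t\le n}|v^\top x_t|$ are at most $n^{-\gamma/2+o(1)}$. Let $F_n(v)=\sum_{t\le n}[\ell(\varepsilon_t-v^\top x_t)-\ell(\varepsilon_t)]$. By Taylor's theorem,
$$F_n(v)=-av^\top S_n+\frac a2|v|_{V_n}^2+\frac12\sum_{t\le n}(v^\top x_t)^2(\psi'_t-a)+O\Big(\sum_{t\le n}|v^\top x_t|^3\Big).$$
Uniformly on the ellipsoid, the last term is at most $n^{-\gamma/2+o(1)}$ in absolute value. So is the third term, by (3.2) with regressors $x_t\otimes x_t$ and vector $v\otimes v$. Hence, on the ellipsoid,
$$F_n(v)=\frac a2\big(|v-V_n^{-1}S_n|_{V_n}^2-Q_n\big)+O(n^{-2\gamma/5}).$$
For large $n$ the point $V_n^{-1}S_n$ is interior, and $F_n\ge(a/4)\log^2n$ on the boundary. Since $F_n$ is convex and $F_n(0)=0$, every minimizer is interior. The last display then gives both claims. A subvector of $x_t$ inherits the conditions that define $\mathcal E_\gamma$. ∎

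### 3.2. The Upper Bound

Identity (3.1) says, roughly, that spurious fit equals accumulated information minus accumulated squared errors in forecasting the mean. To bound the fit, we show that these errors cannot be small. We need this even for a forecaster who is told the approximate location of $\theta$.

Fix $\gamma_0\in(0,\gamma)$. For $N\in\mathcal N$, partition $\mathbb R^k$ into cubes of side $\Delta=(N^{\gamma_0}\log N)^{-1/2}$. Let $[\theta]$ be the center of the cube containing $\theta$.

**Lemma 3.4.** *Fix a policy. For each $N$ and each cube, let $p_t$ be an $\mathcal F_{t-1}$-measurable forecast. Put $\mu_t=p_t-\theta^\top w_t$, using the forecast of the cube containing $\theta$. For almost every $\theta$, almost surely on $\mathcal E_\gamma\cap\{\max_{t\le N}|\mu_t|\to0\}$, uniformly in $n\le N$,*
$$J\sum_{t\le n}\mu_t^2\ \ge\ \log\det(I+N^{-\gamma_0}W_n)-o(\log N).$$

*Proof.* Put $H_n=\log\det(I+\Delta^2W_n)$. This differs from the log determinant in the statement by at most $k\log\log N$. On $\mathcal E_\gamma$ we have $H_N\le k\log N$ for large $N$.

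For integers $1\le i\le k\log N$, let $T_i$ be the first $n$ with $H_n\ge i$, truncated at $N$. Define
$$\mathcal C_i=\{\vartheta\in\mathbb R^k:|\hat\theta_{T_i}-\vartheta|_{W_{T_i}}\le\log N\}$$
if $H_{T_i}\ge i$, and let $\mathcal C_i$ be empty otherwise. Both $T_i$ and $\mathcal C_i$ depend on the data alone.

Two points of $\mathcal C_i$ in the same cube differ by a vector $v$ with $v^\top(W_{T_i}+\Delta^{-2}I)v\le4\log^2N+k$. So $\mathcal C_i$ meets each cube in volume at most $K\Delta^k(\log N)^k\exp(-i/2)$, where $K$ depends only on $k$.

Define the likelihood ratio
$$R_n=\prod_{t\le n}\exp\big[U(y_t-\theta^\top w_t,\nu_t)-U(y_t-p_t,\nu_t)\big].$$
For all $\theta$ in one cube, $R_{T_i}\,d\mathsf P_\theta$ is the same probability measure on $\mathcal F_{T_i}$. It is the law of the data when $(y_t-p_t,\nu_t)$, given the past, is distributed as $(\varepsilon_1,\nu_1)$. By Fubini's theorem,
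$$\int_{\rm cube}\mathsf E_\theta\big[R_{T_i}\mathbf 1\{\theta\in\mathcal C_i\}\big]\,d\theta\le K\Delta^k(\log N)^k\exp(-i/2).$$
A ball $\Theta$ meets $O(\Delta^{-k})$ cubes. Markov's inequality and a union bound over $i$ give
$$\int_\Theta\mathsf P_\theta\Big(\exists i:\ \theta\in\mathcal C_i,\ R_{T_i}>(\log N)^{k+2}\exp(-i/2)\Big)\,d\theta=O(1/\log N).$$
This is summable over $\mathcal N$. Thus, for almost every $\theta$, almost surely, for all large $N$ and all $i$,
$$\theta\in\mathcal C_i\quad\Longrightarrow\quad-2\log R_{T_i}\ge i-2(k+2)\log\log N.\tag{3.3}$$

Now work on the event in the statement. Given $n\le N$, take $i=\lfloor H_n\rfloor$. If $i=0$ the claim is immediate. Otherwise $T_1\le T_i\le n$. Since $\Delta\to0$, we have $T_1\to\infty$. Lemma 3.3 for the small model therefore gives $\theta\in\mathcal C_i$ for large $N$.

Taylor's theorem and Lemma 3.1(b) give
$$\begin{aligned}-2\log R_{T_i}&=\sum_{t\le T_i}\big[J\mu_t^2-2\mu_t\varphi_t+\mu_t^2(\varphi_t'-J)+O(|\mu_t|^3)\big]\\&\le(J+o(1))\sum_{t\le n}\mu_t^2+o(\log N).\end{aligned}$$
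Combine this with (3.3) and $H_n=O(\log N)$. ∎

**Proposition 3.5.** *Let $0<\gamma\le1$. For every policy and almost every $\theta$, almost surely on $\mathcal E_\gamma$,*
$$\limsup_{n\to\infty}\frac{LR_n}{\log n}\le c^*.$$
*In particular, every $c>c^*$ is safe.*

*Proof.* Fix $\kappa\in(0,\gamma/2)$ and set $\gamma_0=\gamma-2\kappa$. Let $\alpha$ range over the finite grid $\{\gamma_0,\gamma_0+\kappa,\dots\}\cap[0,1]$. For each $N$ and $\alpha$, apply Lemma 3.2 with $\xi_t=x_t$, $\zeta_t=u_t$ and
$$\Lambda=\operatorname{diag}(N^{\gamma_0}I_k,\ N^\alpha I_j).$$
We work on $\mathcal E_\gamma$. The estimates in Steps 1 and 2 are uniform in $t,n\le N$.

*Step 1: fit and forecast errors.* Put $D_n=\log\det(A_n\Lambda^{-1})$, which is $O(\log N)$. Since $h_t\le N^{-\gamma_0+o(1)}$, both $\sum_{t\le n}h_t$ and $\sum_{t\le n}g_t$ equal $(1+o(1))D_n$. By (3.1) and Lemma 3.1(b),
$$Q_n^\Lambda=s^2D_n-(1+o(1))\sum_{t\le n}m_t^2+o(\log N).$$
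As $Q_n^\Lambda\ge0$, both $Q_n^\Lambda$ and $\sum_{t\le n}m_t^2$ are $O(\log N)$. Hence
$$Q_n^\Lambda=s^2D_n-\sum_{t\le n}m_t^2+o(\log N).\tag{3.4}$$
Also $m_t^2\le h_tQ_{t-1}^\Lambda=o(1)$.

*Step 2: a feasible forecast.* Put $\beta_0=([\theta],0)$ and
$$p_t=x_t^\top A_{t-1}^{-1}(V_{t-1}\hat\beta_{t-1}+\Lambda\beta_0),$$
with $V_0=0$. As a function of the data, this depends on $\theta$ only through its cube. Writing $r_t=V_t(\hat\beta_t-\beta)-S_t$, we have
$$\mu_t-m_t=x_t^\top A_{t-1}^{-1}\big(r_{t-1}+\Lambda(\beta_0-\beta)\big).$$

The norm $|r_t|_{A_t^{-1}}$ is at most $|r_t|_{V_t^{-1}}$ once $V_t$ is nonsingular, and this tends to zero as $t\to\infty$ by Lemma 3.3. It is also at most $N^{-\gamma_0/2}|r_t|$. So its supremum over $t$ tends to zero as $N\to\infty$. Moreover,
$$|\Lambda(\beta_0-\beta)|^2_{A_t^{-1}}\le|\beta_0-\beta|_\Lambda^2\le k/\log N.$$
Thus $(\mu_t-m_t)^2\le o(1)h_t$. It follows that $\max_{t\le N}|\mu_t|\to0$ and $\sum_{t\le n}\mu_t^2=\sum_{t\le n}m_t^2+o(\log N)$. For almost every $\theta$, Lemma 3.4 and (3.4) now give, for every $\alpha$ in the grid,
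$$Q_n^\Lambda\le s^2\big[D_n-e\log\det(I+N^{-\gamma_0}W_n)\big]+o(\log N).\tag{3.5}$$

*Step 3: the choice of $\alpha$.* Given a large $n$, let $N$ be the smallest horizon with $N\ge n$. Then $\log N\sim\log n$, and the eigenvalues of $V_n$ lie between $N^{\gamma_0+\kappa}$ and $N^{1+o(1)}$.

Let $Z_n$ be the Schur complement of $W_n$ in $V_n$. Its eigenvalues lie in the same range, because $Z_n^{-1}$ is a principal block of $V_n^{-1}$. Choose $\alpha$ in the grid with
$$N^{\alpha+\kappa}\le\lambda_{\min}(Z_n)<N^{\alpha+2\kappa}.$$
Since $V_n\succeq\operatorname{diag}(0,Z_n)$, we have $\Lambda\preceq2N^{-\kappa}V_n$. Therefore $Q_n=(1+o(1))Q_n^\Lambda$ and
$$D_n=\log\det(N^{-\gamma_0}W_n)+\log\det(N^{-\alpha}Z_n)+o(1).$$
Substituting into (3.5),
$$\begin{aligned}Q_n/s^2&\le(1-e)\log\det(N^{-\gamma_0}W_n)+\log\det(N^{-\alpha}Z_n)+o(\log N)\\&\le\big[(1-\gamma_0)\big(k(1-e)+j-1\big)+2\kappa+o(1)\big]\log N.\end{aligned}$$
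Finally, $LR_n\le aQ_n+o(1)$ by Lemma 3.3, and $as^2=\tau$. Let $\kappa\downarrow0$ along a sequence. ∎

### 3.3. The Lower Bound

One controlled regressor is enough to attain the bound. Let $\xi_t\in\mathbb R^p$ be exogenous, bounded and i.i.d., with $M=\mathsf E\xi_t\xi_t^\top$ nonsingular. Let $w_t$ be its first $k$ coordinates.

Let $\zeta_t$ be a fixed function of $(\varepsilon_t,\nu_t)$ with mean zero and finite fourth moment. We say that a sequence $m_t$ has *influence* $(\xi,\zeta)$ if, almost surely,
$$m_t=\frac1t\,\xi_t^\top M^{-1}\sum_{r<t}\xi_r\zeta_r+O(t^{-3/5}).$$
Influence $(w,\zeta)$ is defined likewise, with $M_w=\mathsf Ew_tw_t^\top$. The next lemma is a version of the quadratic strong law (see Wei (1987)).

**Lemma 3.6.** *Let $m_t$ have influence $(\xi,\zeta)$, and let $m_t^*$ have influence $(w,\zeta^*)$. Almost surely both are $O(t^{-1/2}\log t)$, and*
$$\frac1{\log n}\sum_{t\le n}\big(m_t^2,\ m_tm_t^*,\ m_t^{*2}\big)\to\big(p\,\mathsf E\zeta_1^2,\ k\,\mathsf E\zeta_1\zeta_1^*,\ k\,\mathsf E\zeta_1^{*2}\big).$$

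*Proof.* The order bound follows from the law of the iterated logarithm. The $O(t^{-3/5})$ remainders therefore contribute $O(1)$ to each sum.

Let $X_t$ be the random walk with steps $(\xi_t\zeta_t,w_t\zeta_t^*)$ and step covariance $\Sigma$. Use the filtration generated by $(\xi_t,\varepsilon_t,\nu_t)$. Each sum has the form $\sum t^{-2}X_{t-1}^\top B(\xi_t)X_{t-1}$ with $B$ bounded. Replacing $B(\xi_t)$ by its mean changes the sum by a martingale with summable conditional variances, hence by $O(1)$.

Next, $\sum_{t\le n}t^{-2}X_{t-1}X_{t-1}^\top=(\Sigma+o(1))\log n$. By polarization it suffices to check this for a scalar walk. In that case apply (3.1) with constant regressor $1$ and $\Lambda=1$, so that $g_t=1/(t+1)$ and the forecast is $X_{t-1}/t$. The left side of (3.1) is $O(\log\log n)$, and Lemma 3.1(a) gives the claim.

It remains to take traces. With $C=\mathsf E\xi_tw_t^\top$ we have $C^\top M^{-1}C=M_w$. So the cross term has coefficient $\operatorname{tr}(M^{-1}CM_w^{-1}C^\top)=k$. The other two coefficients are $p$ and $k$. ∎

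**Proposition 3.7.** *Let $0<\gamma<1$ and $c^*>0$. Let the first $d-1$ regressors be any exogenous sequence $\xi_t$ as above. There are a policy for the last regressor and deterministic dates $n_i\to\infty$ such that, for every $\theta$, almost surely:*

*(a) the regressors are bounded and $\mathcal E_\gamma$ occurs;*

*(b) $LR_{n_i}/\log n_i\to c^*$;*

*(c) if $0<c<c^*$, the fraction of the first $n$ dates at which the large model is used has upper limit $1$ and lower limit $0$.*

*In particular, no $c<c^*$ is safe.*

*Proof.* Write $x_t=(\xi_t,z_t)$ and $\Xi_n=\sum_{t\le n}\xi_t\xi_t^\top$. Let $t_0$ be the first date at which $\Xi_t$ is nonsingular. Sums of forecast errors below start after $t_0$.

*Step 1: two forecasts.* Let $\hat y_t$ be the forecast obtained by minimizing $\ell$ over the first $t-1$ observations, with regressors $\xi$. Apply Lemma 3.3 to these regressors with $\gamma=1$, and note that $\Xi_n^{-1}=(nM)^{-1}+O(n^{-3/2}\log n)$. It follows that $\hat y_t-\theta^\top w_t$ has influence $(\xi,u)$. So does
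$$m_t=\xi_t^\top\Xi_{t-1}^{-1}\sum_{r<t}\xi_ru_r.$$

Define the one-step efficient estimator
$$\theta_n^*=\hat\theta_n+(JW_n)^{-1}\sum_{t\le n}w_t\,\varphi(y_t-\hat\theta_n^\top w_t,\nu_t).$$
We have $\hat\theta_n-\theta=O(n^{-1/2}\log n)$ and $\sum_{t\le n}w_tw_t^\top(\varphi'_t-J)=O(n^{1/2}\log n)$. Expanding $\varphi$ gives
$$\theta_n^*-\theta=(JW_n)^{-1}\sum_{t\le n}w_t\varphi_t+O(n^{-1}\log^2n).$$
Thus $w_t^\top(\theta^*_{t-1}-\theta)$ has influence $(w,\varphi/J)$.

The discrepancy $\delta_t=w_t^\top\theta_{t-1}^*-\hat y_t$ can be computed without knowing $\theta$. Put
$$c_0=(d-1)s^2-k/J,$$
so that $c^*=(1-\gamma)ac_0$. Both $\mathsf E(\varphi_t/J)^2$ and $\mathsf Eu_t\varphi_t/J$ equal $1/J$. By Lemma 3.6, both $\sum_{t\le n}\delta_t^2$ and $-\sum_{t\le n}\delta_tm_t$ are asymptotic to $c_0\log n$. By Lemma 3.1(a), $\sum_{t\le n}\delta_tu_t=o(\log n)$.

Let $h_t=\xi_t^\top\Xi_{t-1}^{-1}\xi_t=O(1/t)$. Dividing the summands by $1+h_t$ changes these sums by $O(1)$. Hence
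$$\sum_{t\le n}\frac{\delta_t^2}{1+h_t}\sim c_0\log n,\qquad\sum_{t\le n}\frac{\delta_t(u_t-m_t)}{1+h_t}\sim c_0\log n.\tag{3.6}$$

*Step 2: the policy.* For $i\ge0$ let $n_i=\lceil\exp(\gamma^{-i})\rceil$ and $G_i=n_i^{1/2}/\log^2n_i$. Let $\pi_t$ be the least squares coefficient of $z$ on $\xi$ in the first $t$ observations. Set $z_t=0$ for $t\le\max(t_0,n_0)$. Afterwards set
$$z_t=\pi_{t-1}^\top\xi_t+G_i\delta_t\qquad\text{for }n_i<t\le n_{i+1}.$$

In this range $\pi_t-\pi_{t-1}=\Xi_t^{-1}\xi_tG_i\delta_t$. Since $\delta_t=O(t^{-1/2}\log t)$, both $\max|G_i\delta_t|$ and $\sum|\pi_t-\pi_{t-1}|$ over the range are $O(1/\log n_i)=O(\gamma^i)$. Therefore $\pi_t$ converges and $z_t$ is bounded.

*Step 3: excitation.* Regress $z$ and $u$ on $\xi$. Let $Z_n$ be the residual sum of squares of $z$, and let $Y_n$ be the residual cross product. By the residual recursion, their increments in the $i$th range are $G_i^2$ and $G_i$ times the respective summands in (3.6).

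Earlier ranges are negligible, because $G_{i-1}/G_i=n_i^{-(1-\gamma)/2+o(1)}$. Uniformly for $n_i<n\le n_{i+1}$,
$$Z_n=G_i^2\big[c_0\log(n/n_i)+o(\log n)\big],\qquad Y_n=G_i\big[c_0\log(n/n_i)+o(\log n)\big].\tag{3.7}$$

Fix a small $\kappa>0$ and let $i$ be large. If $n\ge n_i^{1+\kappa}$, then $Z_n\ge G_i^2\ge n^{\gamma-o(1)}$. Otherwise $Z_n\ge Z_{n_i}\ge G_{i-1}^2\ge n^{\gamma/(1+\kappa)-o(1)}$. As $\kappa$ is arbitrary, $Z_n\ge n^{\gamma-o(1)}$.

For $v\in\mathbb R^{d-1}$ and $b\in\mathbb R$,
$$|(v,b)|_{V_n}^2=|v+b\pi_n|_{\Xi_n}^2+b^2Z_n.\tag{3.8}$$
Since $\pi_n$ is bounded, $\lambda_{\min}(V_n)$ is eventually at least a positive constant times $\min(n,Z_n)$. This proves (a).

*Step 4: the statistic.* Lemma 3.3 now applies to both models. By partitioned regression, $Q_n$ equals $Y_n^2/Z_n$ plus the corresponding quadratic form for $\xi$. The forms for $\xi$ and $w$ are $O(\log\log n)$. By (3.7), uniformly for $n_i^{1+\kappa}\le n\le n_{i+1}$,
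$$\frac{LR_n}{\log n}=ac_0\Big(1-\frac{\log n_i}{\log n}\Big)+o(1).$$
Taking $n=n_{i+1}$ gives (b).

If $0<c<c^*$ and $\kappa$ is small, then for large $i$ the small model is used throughout $[n_i^{1+\kappa},n_i^{1+2\kappa}]$. The large model is used throughout $[n_{i+1}^{1-\kappa},n_{i+1}]$. Each interval occupies a fraction tending to one of the time elapsed at its end. This proves (c). ∎

The exceptional set in Proposition 3.5 cannot be removed when $\gamma<1$. Replace $\theta_n^*$ by a fixed vector $\theta^\circ$. At $\theta=\theta^\circ$, the same proof gives (1.1) with $e$ replaced by zero. This is the mechanism of Lai and Robbins (1981), and it works only at the coefficient vector that the rule has guessed.

## 4. An Example: Sargent (1999)

The policy in Proposition 3.7 was designed to attain the bound. This section shows that a certainty-equivalent policy can produce the same effect.

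Let $z_t$ be intended inflation, which the public anticipates, and let $z_t+v_{2t}$ be realized inflation. Unemployment is
$$y_t=\theta^\top w_t-\chi v_{2t}+v_{1t},\qquad\chi\ne0.$$
The shocks are independent and normal, with mean zero and variances $\sigma_1^2,\sigma_2^2>0$. The natural rate $\theta^\top w_t$ depends on bounded i.i.d. exogenous variables with $M_w$ nonsingular.

This is the economy in Section 4.4 of Cho and Kasa (2006), with a variable natural rate. The government's models and objective differ from theirs. It asks whether intended inflation matters, by comparing least squares regressions of $y_t$ on $w_t$ and on $(w_t,z_t)$. Both regressions omit the inflation surprise $\nu_t=v_{2t}$. So
$$\sigma^2=\sigma_1^2+\chi^2\sigma_2^2,\qquad e=\sigma_1^2/\sigma^2.$$

A staff estimates the natural rate by regressing past unemployment on $w$ and the surprise. Let $y_t^*$ be the resulting estimate of $\theta^\top w_t$. The government has loss $(y_t-y_t^*)^2$, and it sets $z_t$ so that the large model's forecast equals $y_t^*$.

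This action is the certainty-equivalent optimum under the large model. It is also optimal under the small model, which makes the government indifferent. No one needs to know any parameter. To initialize, draw $z_t$ independently and uniformly from $[0,1]$ until all the regressions have full rank.

**Proposition 4.1.** *For every $\theta$, almost surely, the policy is well defined and:*

*(a) $z_t$ is bounded and $\lambda_{\min}(V_n)\to\infty$;*

*(b) $LR_n/\log n\to k(1-e)$;*

*(c) the accumulated squared one-step forecast errors of the small model exceed those of the large model by $(\sigma^2k(1-e)+o(1))\log n$.*

*Proof.* Use the notation $\hat y_t,h_t,\pi_t,Z_t,Y_t$ of Section 3.3, with $\xi=w$ and $u=\varepsilon$. The estimated coefficient on $z$ is $\hat b_t=Y_t/Z_t$. Put $L_t=Y_t^2/Z_t=\sigma^2LR_t$.

The large model forecasts $\hat y_t+\hat b_{t-1}(z_t-\pi_{t-1}^\top w_t)$, so the policy is
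$$z_t=\pi_{t-1}^\top w_t+(y_t^*-\hat y_t)/\hat b_{t-1}.$$
The initial value of $Y$ is nonzero almost surely. Given the past, each later increment is zero or has a density. So $\hat b_t$ never vanishes.

The error $m_t=\hat y_t-\theta^\top w_t$ has influence $(w,\varepsilon)$. The error $m_t^*=y_t^*-\theta^\top w_t$ has influence $(w,v_1)$, because $\mathsf Ew_tv_{2t}=0$. By Lemmas 3.1 and 3.6,
$$\sum_{t\le n}\big[(\varepsilon_t-m_t)^2-(\varepsilon_t-m_t^*)^2\big]\sim k(\sigma^2-\sigma_1^2)\log n.\tag{4.1}$$
This is (c).

Now put $\delta_t=(y_t^*-\hat y_t)/\sqrt{1+h_t}$ and $r_t=(y_t-\hat y_t)/\sqrt{1+h_t}$. Lemma 3.6 gives $\sum_{t\le n}\delta_t^2\sim k\chi^2\sigma_2^2\log n$. The residual recursion gives
$$Z_t=Z_{t-1}\Big(1+\frac{\delta_t^2}{L_{t-1}}\Big),\qquad Y_t=Y_{t-1}\Big(1+\frac{\delta_tr_t}{L_{t-1}}\Big).$$
With $q_t=\delta_t^2/(L_{t-1}+\delta_t^2)$, it follows that
$$L_t-L_{t-1}=\big[r_t^2-(r_t-\delta_t)^2\big]+q_t(r_t-\delta_t)^2.$$

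The bracketed terms sum to the left side of (4.1) plus $O(1)$. The last term is nonnegative, so $L_n\to\infty$. Hence $\sum_{t\le n}q_t=o(\log n)$. Since $(r_t-\delta_t)^2\le2\varepsilon_t^2+2m_t^{*2}$, Lemma 3.1(a) gives $\sum_{t\le n}q_t(r_t-\delta_t)^2=o(\log n)$. This proves (b).

The recursion for $Z_t$ gives $\log Z_n=o(\log n)$, so $1/|\hat b_n|=(Z_n/L_n)^{1/2}\le n^{o(1)}$. Therefore $|z_t-\pi_{t-1}^\top w_t|\le t^{-1/2+o(1)}$. As before, $\pi_t$ converges and $z_t$ is bounded. Finally, $\sum_{n<t\le n^2}\delta_t^2/L_{t-1}$ is bounded away from zero for large $n$. So $Z_n\to\infty$, and (3.8) completes (a). ∎

With $\chi=1$ and $\sigma_1=\sigma_2$, we have $e=1/2$. If the natural rate has three or more coefficients, validation by BIC eventually adopts the large model for good.

Out-of-sample comparison does worse. By (c), accumulated forecast errors favor the large model for every $k\ge1$. The large model does forecast better, because policy transmits the staff's information to it. It gives the wrong account of what policy does.

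Here $Z_n=n^{o(1)}$, so the example lies outside every $\mathcal E_\gamma$. Its constant is the limit of (1.1), with $j=1$, as $\gamma\downarrow0$.

## 5. Robust Validation

An agent with many models needs a whole schedule of costs. Suppose a model with $m$ coefficients is charged $C_m\log n$, where $C_1<C_2<\cdots$. Call the schedule *safe* if $C_d-C_k$ is safe for every pair $k<d$.

**Proposition 5.1.** *(a) For given $k$ and $j$, the cost $c=\tau j$ is safe for every $\gamma\in(0,1)$ if and only if $k(1-e)\le1$.*

*Now fix $\gamma\in(0,1)$.*

*(b) If $e=1$, the linear schedule $C_m=Cm$ is safe if and only if $C\ge(1-\gamma)\tau$.*

*(c) If $e<1$, no linear schedule is safe. Every safe schedule satisfies*
$$C_m-C_1\ge(1-\gamma)\tau(1-e)\binom m2,$$
*and the schedule $C_m=(1-\gamma)\tau\big[(1-e)\binom m2+m\big]$ is safe.*

*Proof.* We apply Propositions 3.5 and 3.7 throughout.

(a) If $k(1-e)\le1$, then $c^*<\tau j$ for every $\gamma>0$. Otherwise $c^*>\tau j$ for small $\gamma$.

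(b) If $C\ge(1-\gamma)\tau$, then $Cj>(1-\gamma)\tau(j-1)$ for all $j$. Otherwise the strict reverse inequality holds for large $j$.

(c) Safety with $j=1$ requires $C_{k+1}-C_k\ge(1-\gamma)\tau(1-e)k$. Summing over $k<m$ gives the lower bound. For the displayed schedule, $C_d-C_k\ge(1-\gamma)\tau[(1-e)k+j]>c^*$. ∎

Section 5 of Cho and Kasa (2006) considers an agent who trusts only a few moments of the disturbance. Our results limit what penalized fit can do for him. A robust loss cannot restore a linear schedule, since any given $\ell$ has $e=1$ only on a one-parameter family of distributions.

Moment restrictions do not help least squares either. In Section 4 the disturbance is exactly normal, and $e$ can be arbitrarily small at a fixed variance. Suppose the agent knows the disturbance is $N(0,\sigma^2)$ but does not know how it relates to his other observations. To be safe in all such cases he needs a cost of at least $(1-\gamma)(k+j-1)\log n$. Since $e>0$, this cost is also sufficient.

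## 6. Concluding Remarks

Cho and Kasa suggested that control raises the cost of complexity. For nested linear models with undiscounted estimation, (1.1) says by how much. The order $\log n$ is sufficient. The BIC constant is sufficient in all dimensions when the likelihood is correct, and the necessary schedule becomes quadratic as soon as the estimator is inefficient.

The results have limits. We have not settled the boundary case $c=c^*$. The lower bound concerns the class of all policies, so a particular controller, such as that of Chen and Zhang (1990), may need less. We assume that the small model has the correct regression function. We also do not treat constant gain learning, and so make no claim about the large deviations ranking of models in Cho and Kasa's Proposition 3.2.

One natural next step is to let the agent estimate his likelihood along with his coefficients. The formula suggests that a linear schedule becomes safe again if this drives $e$ to one.

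## References

Chen, H.-F., and J.-F. Zhang (1990): "Identification and Adaptive Control for Systems with Unknown Orders, Delay, and Coefficients," *IEEE Transactions on Automatic Control*, 35, 866–877.

Cho, I.-K., and K. Kasa (2006): "Learning and Model Validation," working paper, August.

——— (2015): "Learning and Model Validation," *Review of Economic Studies*, 82, 45–82.

Dawid, A. P. (1992): "Prequential Analysis, Stochastic Complexity and Bayesian Inference," in *Bayesian Statistics 4*. Oxford University Press.

Hausman, J. A. (1978): "Specification Tests in Econometrics," *Econometrica*, 46, 1251–1271.

Hemerly, E., and M. Davis (1989): "Recursive Order Estimation of Stochastic Control Systems," *Mathematical Systems Theory*, 22, 323–346.

Kaji, T., M. Kandori, and Y. Yamamoto (2026): "Persistent Misperception with Correctly Specified Models, Part I: General Smooth Policy," arXiv:2611.39026.

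Khamaru, K., Y. Deshpande, T. Lattimore, L. Mackey, and M. J. Wainwright (2021): "Near-Optimal Inference in Adaptive Linear Regression," arXiv:2107.02266.

Lai, T. L., and H. Robbins (1981): "Consistency and Asymptotic Efficiency of Slope Estimates in Stochastic Approximation Schemes," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 56, 329–360.

Lai, T. L., and C. Z. Wei (1982): "Least Squares Estimates in Stochastic Regression Models with Applications to Identification and Control of Dynamic Systems," *Annals of Statistics*, 10, 154–166.

Lattimore, T. (2023): "A Lower Bound for Linear and Kernel Regression with Adaptive Covariates," *Proceedings of the 36th Conference on Learning Theory*.

Machado, J. A. F. (1993): "Robust Model Selection and M-Estimation," *Econometric Theory*, 9, 478–493.

Nishii, R. (1988): "Maximum Likelihood Principle and Model Selection when the True Model Is Unspecified," *Journal of Multivariate Analysis*, 27, 392–403.

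Ploberger, W., and P. C. B. Phillips (2003): "Empirical Limits for Time Series Econometric Models," *Econometrica*, 71, 627–673.

Pollard, D. (1991): "Asymptotics for Least Absolute Deviation Regression Estimators," *Econometric Theory*, 7, 186–199.

Pötscher, B. M. (1989): "Model Selection under Nonstationarity: Autoregressive Models and Stochastic Linear Regression Models," *Annals of Statistics*, 17, 1257–1274.

Rissanen, J. (1986): "Stochastic Complexity and Modeling," *Annals of Statistics*, 14, 1080–1100.

Sargent, T. J. (1999): *The Conquest of American Inflation*. Princeton University Press.

Sin, C.-Y., and H. White (1996): "Information Criteria for Selecting Possibly Misspecified Parametric Models," *Journal of Econometrics*, 71, 207–225.

Wei, C. Z. (1987): "Adaptive Prediction by Least Squares Predictors in Stochastic Regression Models with Applications to Time Series," *Annals of Statistics*, 15, 1667–1682.

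——— (1992): "On Predictive Least Squares Principles," *Annals of Statistics*, 20, 1–42.

Whitehouse, J., Z. S. Wu, and A. Ramdas (2023): "Time-Uniform Self-Normalized Concentration for Vector-Valued Processes," arXiv:2310.09100.
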